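# On the Existence of Optimal Stationary Policies for Non-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when memory is unnecessary in a finite discounted robust Markov decision process (MDP). The kernel is static, the uncertainty set is compact and convex, rewards may depend on the next state, and the initial distribution is fixed and has full support. We call the set *flow-convex* if its discounted transition flows form a convex set under each stationary policy. We prove that flow-convexity is necessary and sufficient for optimal stationary policies to exist for all rewards, provided that this guarantee must survive the addition of redundant actions, namely lotteries over existing ones. An example shows that the proviso cannot be omitted. With at least two actions and none added, optimal stationary *deterministic* policies exist for all rewards exactly when the set is sa-rectangular. For positive kernels, a finite-memory or Markovian policy can be optimal only if strong duality holds. Under a further rank condition, this gives a dichotomy: either stationary policies always suffice, or, after adding redundant actions, some reward admits no optimal finite-memory policy.

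## 1 Introduction

A discounted MDP with known transitions can be controlled optimally without remembering the past [15]. This is no longer clear in a robust MDP, where the kernel is only known to lie in an uncertainty set and the decision maker maximizes the worst-case return. Since the kernel is fixed, every transition reveals something about it, and a policy with memory may profit from this information.

Memory is unnecessary for convex rectangular sets [8, 12, 19]. For other sets, examples show that it can be needed [19], and even that it may have to be infinite [17]. Rectangularity is necessary for dynamic programming [7], and for one policy to be optimal from all initial distributions at once [3]. A decision maker who knows the initial distribution needs neither property. Benyamine et al. [3] therefore ask which sets guarantee optimal stationary policies, randomized or deterministic, that may depend on the initial distribution. They refute three candidate classes, and they also call for models whose optimal policies use the history only in a simple way.

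We address these questions for compact convex sets, at any fixed discount factor and any fixed initial distribution of full support. Our contributions are as follows.

1) For *stationary policies*, we identify the exact condition, flow-convexity, under which an optimal policy exists for all rewards and continues to exist when lotteries are added as actions. Flow-convexity is strictly weaker than s-rectangularity. For deterministic policies, with at least two actions and none added, the exact condition is sa-rectangularity. We also apply the criterion to polytopes and norm balls.

2) For *finite-memory policies* and positive kernels, we show that optimality forces strong duality, instance by instance. Under a rank condition, every set that is not flow-convex has a duality gap for some added lotteries and some reward. Under these two assumptions, allowing finite memory does not enlarge the class of admissible sets.

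The main work lies in the necessity statements, which must turn an arbitrary failure of flow-convexity into a reward for which memory pays.

**Notation.** We write $\Delta(\mathcal S)$ for the simplex over $\mathcal S$ and $e_s$ for the unit vectors. For a kernel $P\in\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$, the matrix $P_s$ has rows $P_{sa}$. For $\ell\in\Delta(\mathcal A)$, we set $P_{s\ell}=\sum_a\ell(a)P_{sa}$. For a stationary policy $\pi$, the matrix $P_\pi$ has rows $P_{s\pi}=P_{s\pi(s)}$. The same notation applies to differences of kernels.

## 2 Preliminaries on Robust MDPs

Throughout, $\mathcal S$ and $\mathcal A$ are finite and $\mathcal P\subseteq\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$ is nonempty, compact and convex. Unless stated otherwise, we fix $\gamma\in(0,1)$ and an initial distribution $\mu$ with $m:=\min_s\mu(s)>0$. The set $\mathcal P$ is *s-rectangular* if it is the product of its projections $\mathcal P_s$ on the states. It is *sa-rectangular* if it is the product of its projections on the state-action pairs.

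Let $\Pi_{\mathsf H}$ and $\Pi_{\mathsf S}$ be the history-dependent and the stationary policies, both randomized. A reward $r\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$ defines the discounted value function $V^{\pi,P}$ and the return $R(\pi,P)=\mu^\top V^{\pi,P}$. Set
$$\underline R=\sup_{\pi\in\Pi_{\mathsf H}}\min_{P\in\mathcal P}R(\pi,P)\ \le\ \overline R=\min_{P\in\mathcal P}\sup_{\pi\in\Pi_{\mathsf H}}R(\pi,P).$$
A policy is *optimal* if it attains $\underline R$, and *strong duality* means $\underline R=\overline R$. A *stationary saddle point* is a pair $(\pi,P)\in\Pi_{\mathsf S}\times\mathcal P$ with $R(\pi',P)\le R(\pi,P)\le R(\pi,P')$ for all $\pi'\in\Pi_{\mathsf H}$ and $P'\in\mathcal P$. Such a pair gives both an optimal stationary policy and strong duality.

The *occupancy* $d^{\pi,P}$ of $\pi\in\Pi_{\mathsf S}$ is the unique solution of
$$d=\mu+\gamma P_\pi^\top d.\tag{1}$$
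Its entries are at least $m$ and sum to $1/(1-\gamma)$, and $R(\pi,P)=\sum_{s,a}d^{\pi,P}(s)\pi(s,a)P_{sa}^\top r_{sa}$. Every affine function of $P_{sa}$ equals $P_{sa}^\top r_{sa}$ for some $r_{sa}$, so we often specify rewards by their expectations.

## 3 Optimal Stationary Policies in Robust MDPs

**Definition 3.1 (Flow-convexity).** The *flow* of $P$ under $\pi\in\Pi_{\mathsf S}$ is $\Phi_\pi(P)=(d^{\pi,P}(s)P_s)_{s\in\mathcal S}$. The set $\mathcal P$ is *flow-convex* if $\Phi_\pi(\mathcal P)$ is convex for every $\pi\in\Pi_{\mathsf S}$.

This is a closure property. Let $P,P'$ have occupancies $d,d'$ under $\pi$. For $t\in[0,1]$, their *flow mixture* $P^{[t]}$ is
$$P^{[t]}_s=(1-\lambda_s)P_s+\lambda_sP'_s,\qquad \lambda_s=\frac{t\,d'(s)}{(1-t)d(s)+t\,d'(s)}.\tag{2}$$
The vector $(1-t)d+td'$ solves (1) for $P^{[t]}$, so $\Phi_\pi(P^{[t]})=(1-t)\Phi_\pi(P)+t\Phi_\pi(P')$. A flow determines its kernel. Hence $\mathcal P$ is flow-convex exactly when it is closed under flow mixtures. In comparison, s-rectangularity requires closure under *all* state-dependent weights $\lambda_s$.

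For example, take two states and action-independent switching probabilities $x$ (from 1 to 2) and $y$ (from 2 to 1). Then
$$\frac{d(1)}{d(2)}=\frac{(1-\gamma)\mu(1)+\gamma y}{(1-\gamma)\mu(2)+\gamma x}.$$
If $x'\ge x$ and $y'\le y$, then $\lambda_1\le\lambda_2$, so the flow mixture lies coordinatewise below an ordinary mixture. If the two points are comparable, it lies below the larger one. Thus every compact convex down-closed subset of $[0,1]^2$, such as $\{x+y\le1\}$, is flow-convex. The triangle $\{x+y\ge1\}$ is not, as mixing $(0,1)$ and $(1,0)$ shows.

**Definition 3.2 (Lottery extension).** A *lottery extension* of $\mathcal P$ adds finitely many actions. In state $s$, each new action has transition law $P_{s\ell}$ for some fixed $\ell\in\Delta(\mathcal A)$, where $P\in\mathcal P$ is the true kernel. The new actions have their own rewards.

A lottery extension is an ordinary robust MDP. It has no new uncertain parameter, and no dynamics that randomization could not already produce. The s-rectangular, r-rectangular, component-wise and trajectory-wise classes considered in [3] are all closed under this operation.

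**Equivalence of flow-convexity and stationary optimality.** Our two characterizations are as follows.

**Theorem 3.3.** *The following assertions are equivalent:*

*(i) Every lottery extension of $\mathcal P$ has an optimal stationary policy for every reward.*

*(ii) Every lottery extension of $\mathcal P$ has a stationary saddle point for every reward.*

*(iii) $\mathcal P$ is flow-convex.*

**Theorem 3.4.** *Let $|\mathcal A|\ge2$. Then $\mathcal P$ has an optimal stationary deterministic policy for every reward if and only if it is sa-rectangular.*

Among classes of compact convex sets that are closed under lottery extensions, the flow-convex sets are therefore the largest one that guarantees stationary optimality. Giving up uniformity in $\mu$ admits new sets for randomized policies, but none for deterministic ones.

The proofs are in Appendix A. The idea behind necessity in Theorem 3.3 is the following. Suppose that a flow mixture $\bar P$ of $P^1,P^2\in\mathcal P$ under $\pi$ lies outside $\mathcal P$. We offer bets on the next state that are unprofitable under $\bar P$, but that can be combined to make a profit under every kernel of $\mathcal P$. A policy that bets only at time zero collects this profit, because the initial weights of the states are known. A stationary policy must bet at every visit. If its dynamics follow $\pi$, an average of its returns under $P^1$ and $P^2$ equals its return under $\bar P$, which is not positive. The difficulty is to force the dynamics to follow $\pi$ while still allowing bets on every row of the kernel. We do this with high-stakes bets on lotteries close to $\pi$, which an optimal policy can afford to use only rarely.

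**Corollary 3.5.** *Every lottery extension of $\mathcal P$ has an optimal stationary policy for every $r$, every $\gamma\in[0,1)$ and every $\mu\in\Delta(\mathcal S)$ if and only if $\mathcal P$ is flow-convex for every $\gamma\in(0,1)$ and every $\mu$ of full support.*

The lotteries cannot be removed from Theorem 3.3. For one particular list of actions, stationary optimality can hold and yet be destroyed by adding redundant ones.

**Proposition 3.6.** *For every $\gamma\in(0,1)$, there are a compact convex $\mathcal P$ with eight states and two actions, and a $\mu$ of full support, such that $\mathcal P$ has a stationary saddle point for every reward but is not flow-convex.*

**Polytopes and norm balls.** We next apply the criterion to two standard non-rectangular models [9, 17]. Interiors are taken in the affine hull of all kernels. The proofs of Propositions 3.6–3.8 are in Appendix B.

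**Proposition 3.7.** *Let $|\mathcal A|\ge2$. A polytope with nonempty interior is flow-convex if and only if it is s-rectangular.*

**Proposition 3.8.** *Let $|\mathcal S|\ge3$ and $|\mathcal A|\ge2$. Let $\hat P$ have smallest entry $p_0>0$, and let $\mathcal P$ consist of the kernels with $\|P-\hat P\|_p\le\varepsilon$, where the norm is entrywise and $0<\varepsilon<p_0$.*

*(i) If $p=\infty$, or if $1<p\le2$ and $\varepsilon\le(p-1)p_0/\sqrt{8|\mathcal S|}$, then $\mathcal P$ is flow-convex.*

*(ii) If $p=1$ or $2<p<\infty$, some reward has no optimal stationary policy, even with no added action.*

## 4 Optimal Finite-Memory Policies in Robust MDPs

A *finite-memory* policy has a finite memory set $\mathcal Q$, an initial law on $\mathcal Q$, an action rule $\mathcal S\times\mathcal Q\to\Delta(\mathcal A)$ and an update rule $\mathcal Q\times\mathcal S\times\mathcal A\times\mathcal S\to\Delta(\mathcal Q)$. A *Markovian* policy uses only the current state and the time. We call $\mathcal P$ *positive* if all entries of all its kernels are positive. The first result concerns a single instance and adds no actions.

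**Theorem 4.1.** *Let $\mathcal P$ be positive and fix a reward. If some finite-memory or Markovian policy is optimal, then strong duality holds. In particular, a stationary policy is optimal if and only if it belongs to a stationary saddle point.*

An optimal policy is Bayes-optimal against a least favorable prior. The actions it plays infinitely often are optimal for the limiting posterior mean, which lies in $\mathcal P$. With finite memory, one fixed selection of actions is played infinitely often with positive probability under every kernel. That selection must then earn at least $\overline R$ against the prior.

To produce a duality gap, we use the following assumption.

**Condition 1.** For each state $s$, either $P_s-P'_s$ has rank at least two for some $P,P'\in\mathcal P$, or there is an action $a$ such that $P_{sa}$ determines $P_s$ on $\mathcal P$.

The condition holds if $|\mathcal S|\ge3$ and $\mathcal P$ has nonempty interior. It also holds if $\mathcal P$ is a segment, or if transitions do not depend on actions.

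**Theorem 4.2.** *Under Condition 1, the following assertions are equivalent:*

*(i) $\mathcal P$ is flow-convex.*

*(ii) Strong duality holds for every lottery extension and every reward.*

*If $\mathcal P$ is also positive, they are equivalent to:*

*(iii) Every lottery extension has, for every reward, an optimal policy that is finite-memory or Markovian.*

In (iii), the memory size may depend arbitrarily on the instance. Even so, (iii) implies that no memory is ever needed. Both theorems are proved in Appendix C.

## 5 Discussion

Table 1: Characterizations for compact convex $\mathcal P$ with $|\mathcal A|\ge2$. A dagger means "in every lottery extension".

| Guarantee, for all rewards | Exact condition | Further assumptions | Result |
|---|---|---|---|
| Uniformly optimal stationary policy, all $\gamma$ | s-rectangular | none | [3] |
| Optimal stationary deterministic policy | sa-rectangular | none | Thm. 3.4 |
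| Optimal stationary policy† | flow-convex | none | Thm. 3.3 |
| Strong duality† | flow-convex | Condition 1 | Thm. 4.2 |
| Optimal finite-memory or Markovian policy† | flow-convex | Condition 1, positivity | Thm. 4.2 |

**Connection to earlier work.** The closest characterizations are those of [3] and [7]. Their necessity proofs take $\gamma=0$, where memory plays no role. Lemma 2 of [7] derives stationary optimality from duality within $\Pi_{\mathsf S}$, and Theorem 4.1 gives a converse for positive convex sets. Suilen and Pérez [17] exhibit an instance that needs infinite memory, whereas Theorem 4.2 identifies, under its assumptions, all sets whose extensions contain such an instance. Stationary optimality under coupled *reward* uncertainty is shown in [6]. For average reward, learning closes the duality gap in weakly communicating models [18]. Theorem 3.3 also shows that methods which search over stationary policies, such as [10], lose nothing by this restriction on flow-convex sets.

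**Origin of the techniques.** Transition flows are used to convexify rectangular confidence sets in [16]. Extra actions that enforce linear constraints on nature appear in a reduction in [17]. Least favorable priors for robust MDPs are studied in [11], and our limiting-belief argument follows the ideas of [4]. Proposition 3.8(i) is in the spirit of Polyak's principle that smooth images of small balls are convex [14], and it uses an entrywise perturbation bound of the type in [13].

**Limitations.** For a fixed list of actions, flow-convexity is sufficient but not necessary. We give no general geometric characterization in that case, only the saddle-point criterion of Theorem 4.1 for positive sets. We do not know whether Condition 1 can be dropped. Our necessity proofs use rewards that depend on the next state. We do not treat policies that combine finite memory with a clock, and we make no claim about computational complexity.

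## 6 Conclusion

For compact convex sets, rectangularity governs uniform and deterministic optimality. Flow-convexity governs stationary optimality that is stable under redundant actions. For positive sets satisfying Condition 1, finite memory leads to the same class. Finding the analogous condition for rewards that do not depend on the next state remains open.

## A Proofs of Theorems 3.3, 3.4, and Corollary 3.5

**Lemma A.1.** *Suppose that $\Phi_\pi(\mathcal P)$ is convex and let $P\in\mathcal P$. Let each $c_s(P')$ be an affine function of $P'_s$ that vanishes at $P$. If $\sum_sc_s\ge0$ on $\mathcal P$, then*
$$\sum_s\frac{d^{\pi,P'}(s)}{d^{\pi,P}(s)}\,c_s(P')\ge0\qquad\text{for all }P'\in\mathcal P.$$

*Proof.* By (2), $0\le\sum_sc_s(P^{[t]})=\sum_s\lambda_sc_s(P')$. Divide by $t$ and let $t\downarrow0$. □

For $(\pi,P)\in\Pi_{\mathsf S}\times\mathcal P$, put $w_{sa}=r_{sa}+\gamma V^{\pi,P}$. Call the pair *critical* if

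- in each state, $\pi$ uses only actions that maximize $P_{sa}^\top w_{sa}$;
- $P$ minimizes $P'\mapsto\sum_{s,a}d^{\pi,P}(s)\pi(s,a)P_{sa}'^\top w_{sa}$ over $\mathcal P$.

**Lemma A.2.** *A critical pair exists. If $(\pi,P)$ is critical and $\Phi_\pi(\mathcal P)$ is convex, then $(\pi,P)$ is a stationary saddle point.*

*Proof.* Map $(\pi,P)$ to the product of the solution sets of these two linear problems. The values are nonempty and convex and the graph is closed, so Kakutani's theorem gives a critical pair.

At a critical pair, $\pi$ is greedy for its own value function and is therefore optimal in the MDP $P$. Subtracting the evaluation equations for $P$ and $P'$ gives
$$R(\pi,P')-R(\pi,P)=\sum_sd^{\pi,P'}(s)\sum_a\pi(s,a)(P'_{sa}-P_{sa})^\top w_{sa}.$$
This is nonnegative by Lemma A.1, applied with $c_s(P')=d^{\pi,P}(s)\sum_a\pi(s,a)(P'_{sa}-P_{sa})^\top w_{sa}$. □

**The betting instance.** A *bet* at $s$ consists of a lottery $\ell$ and an affine function $u(P)$ of the row $P_{s\ell}$. Fix $\pi\in\Pi_{\mathsf S}$, a kernel $\bar P$, numbers $\varepsilon>0$ and $M\ge1$, and a finite family $\mathcal U$ of bets. We build a lottery extension with two kinds of actions at each state $s$.

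- The *small bets* use the lottery $\pi(s)$. Their expected rewards are the functions in
$$\mathcal F_s=\{0\}\cup\{\pm(P_{s\pi}(s')-\bar P_{s\pi}(s'))-\varepsilon:\ s'\in\mathcal S\}.$$
We call the bet $0$ *idle*.
- The *large bets* are the members of $\mathcal U$ at $s$, with expected reward $Mu(P)$.

We always put the original actions in $\mathcal U$ with $u\equiv-1$, repeated so that all states have equally many actions. Let
$$\mathcal C=\{P\in\mathcal P:\ u(P)\le0\text{ for all }u\in\mathcal U\}.$$

*Proof of Theorem 3.3.* A stationary policy of an extension induces a stationary policy on $\mathcal A$ with the same occupancies. The flow set of the former is a linear image of the flow set of the latter. Extensions therefore inherit flow-convexity, and Lemma A.2 shows that (iii) implies (ii). Clearly (ii) implies (i).

Suppose that (iii) fails. Then some flow mixture $\bar P$ of $P^1,P^2\in\mathcal P$, with policy $\pi$ and parameter $t$, lies outside $\mathcal P$.

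**Step 1: choice of the bets.** Call $s$ *uncertain* if $\mathcal P_s$ is not a singleton. The property $\bar P\notin\mathcal P$ is open in $\pi$. After perturbing $\pi$, we may thus assume that all its entries are positive and that $P\mapsto P_{s\pi}$ is nonconstant on $\mathcal P$ at each uncertain $s$. By avoiding finitely many proper affine subspaces, we find $P^\circ\in\mathcal P$ with $(P^\circ-\bar P)_{s\pi}\ne0$ at every uncertain $s$.

At each such state, choose a basis $(v_{si})_i$ of $\mathbb R^{\mathcal S}$ with $v_{si}^\top(P^\circ-\bar P)_{s\pi}<0$ for all $i$. Put $\ell_{sa}=(1-\eta)\pi(s)+\eta e_a$, and place in $\mathcal U$ the bets
$$u_{sai}(P)=v_{si}^\top(P-\bar P)_{s\ell_{sa}}.$$
For a small fixed $\eta>0$, every $u\in\mathcal U$ satisfies $u(\bar P)\le0$ and $u(P^\circ)\le-\delta$ for some $\delta>0$.

We claim that no $P\in\mathcal C$ has $P_\pi=\bar P_\pi$. Since $\sum_a\pi(s,a)\ell_{sa}=\pi(s)$, such a kernel would satisfy $\sum_a\pi(s,a)u_{sai}(P)=0$. All terms are nonpositive, so they all vanish. Then $0=(P-\bar P)_{s\ell_{sa}}=\eta(P-\bar P)_{sa}$ at each uncertain state. At the other states, $P_s=\bar P_s$ automatically. This gives $P=\bar P\notin\mathcal P$, which proves the claim.

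By compactness, we can choose $\varepsilon>0$ such that $\|P_\pi-\bar P_\pi\|_\infty>\varepsilon$ on $\mathcal C$, in the entrywise norm. For every $P\in\mathcal P$, some small or large bet now has a positive expected reward.

**Step 2: betting once earns a positive return.** List the functions of $\mathcal U$ and of all the $\mathcal F_s$ as $(\varphi_j)$. By compactness and the minimax theorem, there are a probability vector $y$ and a number $\kappa>0$ with $\sum_jy_j\varphi_j\ge\kappa$ on $\mathcal P$.

At time zero in state $s$, play each small bet $j$ of that state with probability $my_j/\mu(s)$, and each large bet $j$ with probability $my_j/(M\mu(s))$. Stay idle otherwise and at all later times. This policy shows that $\underline R\ge m\kappa$ for every $M$.

**Step 3: stationary policies fall short.** Suppose that an optimal stationary policy $\sigma_M$ exists for every integer $M\ge1$. Let $\theta_M$ be its probability of playing a large bet, summed over the states. Evaluating at $P^\circ$ gives
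$$0<R(\sigma_M,P^\circ)\le\frac1{1-\gamma}-m\delta M\theta_M.$$
Thus $M\theta_M$ is bounded, and the policy induced on $\mathcal A$ converges to $\pi$.

The expected reward of $\sigma_M$ at $s$ is a combination of the $\varphi_j$ with bounded nonnegative weights. Along a subsequence, it converges to an affine function $L_s$ of $P_s$ with $L_s(\bar P)\le0$. In the limit, $\sum_sd^{\pi,P}(s)L_s(P)\ge m\kappa$ for all $P\in\mathcal P$. Average these inequalities for $P^1$ and $P^2$ with weights $1-t$ and $t$. By (2),
$$0\ge\sum_sd^{\pi,\bar P}(s)L_s(\bar P)\ge m\kappa,$$
a contradiction. Hence (i) fails. □

*Proof of Theorem 3.4.* Sufficiency is due to [8, 12]. Suppose that $\mathcal P$ is not sa-rectangular, and separate it from a point in the product of its projections. After subtracting constants, we obtain affine functions $c_{sa}$ of $P_{sa}$, each with minimum zero on $\mathcal P$, that have no common zero in $\mathcal P$.

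Let $B$ be a minimal set of pairs with no common zero, put $\kappa=\min_{\mathcal P}\sum_Bc_{sa}>0$, and fix $(s_0,a_0)\in B$. Give this pair the expected reward $M(c_{s_0a_0}-\kappa/2)$. Give the other pairs of $B$ the reward $c_{sa}$, and all remaining pairs the reward zero.

A stationary deterministic policy that avoids $(s_0,a_0)$ earns zero at a common zero of the other pairs of $B$. One that uses $(s_0,a_0)$ earns at most $-Mm\kappa/2+O(1)$ at a zero of $c_{s_0a_0}$, which is negative for large $M$.

On the other hand, at time zero we can play $(s_0,a_0)$ with probability exactly $m/(M|\mathcal A|\mu(s_0))$, and each other pair $(s,a)\in B$ with probability at least $m/(|\mathcal A|\mu(s))$. We then avoid $(s_0,a_0)$ forever. All other expected rewards are nonnegative on $\mathcal P$, so this policy guarantees $m\kappa/(2|\mathcal A|)>0$. □

*Proof of Corollary 3.5.* Necessity follows from Theorem 3.3. For sufficiency with $\gamma>0$, approximate $\mu$ by distributions of full support and take a limit point of their stationary saddle points. The saddle inequalities pass to the limit. For $\gamma=0$, only the first decision rule matters, and a best one exists by compactness. □

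## B Examples and Counterexamples

### B.1 Lotteries cannot be omitted

*Proof of Proposition 3.6.* We build a set whose flows can fail to be convex only when three states randomize at once, and we show that no reward requires this.

**Step 1: the model.** The states are $1,2,3$, three gates $g_1,g_2,g_3$, and two absorbing states $z,z'$. The two actions have the same transitions except at the gates, and all unspecified probability goes to $z$. The kernel is affine in a parameter $x\in[-1/2,1/2]^3$.

Fix $1/2>\omega_1>\omega_2>\omega_3>0$. The positive constants $\sigma_j,\tau_{ij}$ and a small $\varepsilon>0$ are chosen below.

- State $i\in\{2,3\}$ leads to $z'$ with probability $1/2+x_i$.
- At $g_j$, the action *close* leads to $z$. The action *open* leads to $2$ with probability $(1-\omega_j+\varepsilon\sigma_j)/2$, to $3$ with probability $\omega_j/2$, and to each $g_k$ with $k>j$ with probability $\varepsilon\tau_{jk}/\gamma$.
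- We take $\mu(1)=1/2$. The rest of $\mu$ and the row of state 1 are chosen so that $\mu(v)+\gamma\mu(1)P_{1a}(v)$ equals $\delta$, $\delta(1+x_1)$ and $(2\delta\varepsilon/\gamma)(1+\omega_jx_1)$ for $v=2$, $3$ and $g_j$, respectively.

The last choice is possible for small $\delta$: let $\mu$ supply half of each constant term, and split its remaining mass between $z$ and $z'$.

Let $\pi_j$ be the probability of opening gate $j$. Then $d(1)=1/2$ and $d(g_j)=(2\delta\varepsilon/\gamma)D_j$, where $D_j=1+\omega_jx_1+\varepsilon\sum_{i<j}\tau_{ij}\pi_iD_i$. Moreover,
$$\frac{d(2)}\delta=1+\varepsilon\sum_j\pi_j(1-\omega_j+\varepsilon\sigma_j)D_j,\qquad\frac{d(3)}\delta=1+x_1+\varepsilon\sum_j\pi_j\omega_jD_j.$$
For $i=2,3$, we can thus write $d(i)$ as a positive multiple of $1+a_i(\pi)x_1$. In the expansion of $a_2+a_3$, the terms of order $\varepsilon$ cancel, and $a_2+a_3=1+\varepsilon^2E(\pi)+O(\varepsilon^3)$ with
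$$E(\pi)=\sum_j\sigma_j\omega_j\pi_j+\sum_{i<j}\tau_{ij}(\omega_i-\omega_j)\pi_i\pi_j-\Big(\sum_j\omega_j(1-\omega_j)\pi_j\Big)\Big(\sum_j(1-2\omega_j)\pi_j\Big).$$
Choose $\tau_{ij}>0$ to cancel the cross terms, and put $\sigma_j=(1-\omega_j)(1-2\omega_j)$. Then $E(\pi)=\sum_j\sigma_j\omega_j\pi_j(1-\pi_j)$. For small $\varepsilon$, there is therefore a $\theta>0$ such that $a_2+a_3>\theta$ at the center of the cube $[0,1]^3$ and $a_2+a_3<\theta$ on its boundary.

**Step 2: the uncertainty set.** Let $\mathcal P$ be given by
$$\|x\|_\infty\le\eta,\qquad \tfrac\theta2x_1^2+L(x_2-x_3)^2-x_1-x_2-x_3\le0.$$
The flow $\Phi_\pi$ is an injective affine function of $q=(x_1,(1+a_2x_1)x_2,(1+a_3x_1)x_3)$. In these coordinates the box becomes a polytope. The second constraint becomes $G_\pi(q)\le0$, where $G_\pi$ is smooth near zero and
$$G_\pi(q)=-(q_1+q_2+q_3)+q_1(a_2q_2+a_3q_3)+\tfrac\theta2q_1^2+L(q_2-q_3)^2+O(\|q\|^3).$$
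On the plane $q_1+q_2+q_3=0$, with $u=q_2+q_3$ and $v=q_2-q_3$, the quadratic part is
$$\tfrac12(\theta-a_2-a_3)u^2-\tfrac12(a_2-a_3)uv+Lv^2.$$

For large $L$, this form is positive definite, uniformly over the boundary of the cube. For large $N$, the function $\exp(NG_\pi)$ then has a positive definite Hessian on a ball around zero that is common to all boundary policies. Hence $\Phi_\pi(\mathcal P)$ is convex for all these policies once $\eta$ is small.

At the center, the form is negative for $v=0$ and $u\neq0$. For small $t>0$, the points $\pm t(-2,1,1)-t^3(1,1,1)$ are then feasible, while their midpoint is not. So $\mathcal P$ is not flow-convex.

**Step 3: saddle points.** Fix a reward and a critical pair $(\pi,P)$. If $\pi$ is on the boundary of the cube, Lemma A.2 applies. Otherwise both actions are optimal under $P$ at every gate.

Under $P$, the occupancies $d(g_j)$, $d(2)$ and $d(3)$ are affine in the three variables $y_j=\pi_jd(g_j)$. Move $y$ along a line that preserves $d(2)$ and $d(3)$ until one of the constraints $0\le y_j\le d(g_j)$ becomes tight. Keeping $\pi$ unchanged off the gates, we obtain a boundary policy $\pi'$. It uses only optimal actions, so $V^{\pi',P}=V^{\pi,P}$. It also has the same occupancies at the uncertain states $1,2,3$. Thus $(\pi',P)$ is critical, and Lemma A.2 applies. □

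### B.2 Polytopes and norm balls

**Lemma B.1.** *Fix $\pi\in\Pi_{\mathsf S}$ and $q>2$. Consider kernels $P(x,y)=P^*+yk+O(|x|+|y|^q)$ for $(x,y)$ near zero, where $k_\pi$ has a single nonzero row, which is a positive multiple of $e_1-e_2$. Let $c_1=x+O(x^2+|y|^q)$ and $c_2=-x+O(x^2+|y|^q)$. For any nonzero $\beta\in\mathbb R_+^2$, the function*
$$\Psi(x,y)=\beta_1d^{\pi,P(x,y)}(1)\,c_1+\beta_2d^{\pi,P(x,y)}(2)\,c_2$$
*takes negative values arbitrarily close to zero.*

*Proof.* Let $d=d^{\pi,P^*}$. Taking $y=0$ settles the claim unless $\beta_1d(1)=\beta_2d(2)$, so assume this equality.

Put $G=(I-\gamma P^*_\pi)^{-1}$. The derivative of $d^\top$ in the direction $k$ is $\gamma d^\top k_\pi G$, a positive multiple of $(e_1-e_2)^\top G$. Conditioning on the first visit to $i$ gives $G_{ji}\le\gamma G_{ii}$ for $j\ne i$. So the derivative of $d(1)$ is positive and that of $d(2)$ is negative. Therefore
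$$\Psi=\kappa xy+O(x^2+|x|y^2+|y|^q)\qquad\text{for some }\kappa>0.$$
Take $x=-\tau y$ for a small fixed $\tau>0$, and let $y\to0$. □

*Proof of Proposition 3.7.* By (2), convex s-rectangular sets are flow-convex. If $\mathcal P$ is not s-rectangular, some facet inequality $\sum_sc_s\ge0$ involves at least two states, say 1 and 2. Take $P^*$ in the relative interior of this facet, and normalize $c_s(P^*)=0$.

Choose a direction $h$, supported on states 1 and 2, along which $c_1$ and $c_2$ have slopes $1$ and $-1$. Since $|\mathcal A|\ge2$, there is a nonzero direction $k$, supported on state 1 and with rows $\alpha_a(e_1-e_2)$, along which $c_1$ is constant. Up to a change of sign, some $\alpha_a$ is positive. Let $\pi$ play this action in state 1.

For small $x$ and $y$, the kernels $P^*+xh+yk$ lie in the facet. Lemma B.1 with $\beta_i=1/d^{\pi,P^*}(i)$ shows that the conclusion of Lemma A.1 fails. Hence $\mathcal P$ is not flow-convex. □

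*Proof of Proposition 3.8.* **Part (i).** For $p=\infty$, the set is sa-rectangular. Let $1<p\le2$, fix $\pi$ and $P,P'\in\mathcal P$, and put $h=P'-P$. Let $a_s\ge0$ and $b_s\ge0$ be the largest entries of $\log(P'_s/P_s)$ and $\log(P_s/P'_s)$. All entries of both kernels are at least $p_0/2$, so Cauchy–Schwarz over at most $2|\mathcal S|$ entries gives
$$\Theta:=\sum_s(a_s+b_s)\le\frac{2\sqrt{2|\mathcal S|}}{p_0}\|h\|_2\le\frac{p-1}\varepsilon\|h\|_p.$$

The vector $(1-\gamma)d^{\pi,P}$ is stationary for the positive matrix $\gamma P_\pi+(1-\gamma)\mathbf 1\mu^\top$. By the Markov chain tree theorem [1], its coordinate $s$ is proportional to the sum, over spanning trees directed to $s$, of the products of their entries. Each product uses at most one entry per row. Replacing $P$ by $P'$ multiplies the entries of row $s$ by factors in $[e^{-b_s},e^{a_s}]$. Hence the numbers $\log(d^{\pi,P'}(s)/d^{\pi,P}(s))$ lie in an interval of length $\Theta$.

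We can thus choose $t\in(0,1)$ in (2) with $|\log(\lambda_s/(1-\lambda_s))|\le\Theta/2$, and so $|\lambda_s-1/2|\le\Theta/8$, for all $s$. The inequality of [2] states that
$$\|X\|_p^2+(p-1)\|Y\|_p^2\le\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big).$$
Applied to $X=(P+P')/2-\hat P$ and $Y=h/2$, it yields
$$\|P^{[t]}-\hat P\|_p\le\|X\|_p+\frac\Theta8\|h\|_p\le\varepsilon-\frac{(p-1)\|h\|_p^2}{8\varepsilon}+\frac\Theta8\|h\|_p\le\varepsilon.$$
The closed set $\Phi_\pi(\mathcal P)$ contains an interior point of each of its chords, so it is convex.

**Part (ii).** Fix two distinct actions $a,b$, and write $Z=P-\hat P$ and $w=e_1-e_2$. We define affine functions $c_1,c_2$ with $c_1+c_2\ge0$ on $\mathcal P$, together with kernels $P(x,y)\in\mathcal P$ for small $(x,y)$. Unlisted rows of $Z$ are zero.

For $p=1$, let $c_i=Z_{ia}(3)+\varepsilon/4$. Rows of $Z$ sum to zero, so $\|Z_{ia}\|_1\ge2|Z_{ia}(3)|$ and $c_1+c_2\ge0$. With $v=(e_1+e_2)/2-e_3$, take
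$$Z_{1a}=(\varepsilon/4-x)v+yw,\qquad Z_{2a}=(\varepsilon/4+x)v.$$
Then $\|Z\|_1=\varepsilon$, $c_1=x$ and $c_2=-x$.

For $2<p<\infty$, let $\alpha=4^{-1/p}\varepsilon$ and $c_i=w^\top Z_{ia}/2+\alpha$. Hölder's inequality gives $c_1+c_2\ge0$. With $\theta=C(x^2+|y|^p)$, take
$$Z_{1a}=(\theta+x-\alpha)w,\qquad Z_{2a}=(\theta-x-\alpha)w,\qquad Z_{3b}=yw.$$
Then $c_1=\theta+x$ and $c_2=\theta-x$. Also $\|Z\|_p^p=4(\alpha-\theta)^p+O(x^2)+2|y|^p$, which is at most $\varepsilon^p$ for a large constant $C$.

In both cases, give the pair $(i,a)$ the expected reward $c_i+\zeta$ for $i=1,2$, where $\zeta>0$. Give action $b$ the reward zero in every state, and all other pairs the reward $-1$. Playing $(i,a)$ at time zero with probability $m/\mu(i)$, and $b$ otherwise, guarantees $2m\zeta$.

Suppose that an optimal stationary policy exists for every $\zeta$. Let $\beta_i$ be its probability of $(i,a)$, and let $\rho$ be its total probability of pairs with reward $-1$. Evaluating at $P(0,0)$ gives
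$$2m\zeta\le\frac{\zeta(\beta_1+\beta_2)}{1-\gamma}-m\rho.$$
As $\zeta\downarrow0$, a limit policy $\pi$ has $\rho=0$ and $\beta\ne0$, and it satisfies $\sum_i\beta_id^{\pi,P}(i)c_i(P)\ge0$ on $\mathcal P$. If $\beta_1=0$, this fails at $P(x,0)$ for small $x>0$. Otherwise it contradicts Lemma B.1. □

## C Proofs for Section 4

*Proof of Theorem 4.1.* Let $\sigma$ be an optimal finite-memory or Markovian policy.

**Step 1: a least favorable prior.** Represent a policy by the products of its action probabilities along finite histories. These arrays form a convex set, on which $R(\cdot,P)$ is affine. Priors on $\mathcal P$ form a weakly compact convex set, on which the expected return is affine and continuous. The minimax theorem for biaffine functions with one compact variable [5] gives a prior $\nu$ with
$$\underline R=\sup_{\pi\in\Pi_{\mathsf H}}\int R(\pi,P)\,\nu(dP).\tag{3}$$
In particular, $\sigma$ attains this supremum.

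Draw $\tilde P\sim\nu$ and run $\sigma$. By martingale convergence, the posteriors $\nu_t$ converge weakly, almost surely, to the conditional law $\nu_\infty$ of $\tilde P$ given the whole trajectory. By convexity, the mean $P^\infty$ of $\nu_\infty$ lies in $\mathcal P$.

**Step 2: actions played infinitely often.** For a belief $\xi$, let $W(s,\xi)=\sup_\pi\int V^{\pi,P}(s)\,\xi(dP)$. This is weakly continuous in $\xi$, because the functions $P\mapsto V^{\pi,P}(s)$ are bounded and Lipschitz uniformly in $\pi$. By positivity, the Bayes update $\xi\mapsto\xi^{sas'}$ is also weakly continuous.

The loss of a policy in (3) is the expected discounted sum of its nonnegative Bellman gaps. Since $\gamma>0$, almost surely the pair $(s,a)$ played by $\sigma$ at any time $t$ satisfies
$$W(s,\nu_t)=\sum_{s'}\Big(\int P_{sa}(s')\,d\nu_t\Big)\big(r(s,a,s')+\gamma W(s',\nu_t^{sas'})\big).\tag{4}$$

Call a pair *recurrent* if it is played infinitely often. Its empirical transition frequencies converge to its row of $\tilde P$. Almost surely, $\nu_\infty$ is therefore concentrated on kernels that agree with $\tilde P$ on all recurrent pairs, and updates at these pairs leave $\nu_\infty$ unchanged. Passing to the limit in (4), each recurrent pair satisfies
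$$W(s,\nu_\infty)=\tilde P_{sa}^\top\big(r_{sa}+\gamma W(\cdot,\nu_\infty)\big).$$

For a stationary deterministic policy $b$, let $E_b$ be the event that all pairs $(s,b(s))$ are recurrent. On $E_b$, we obtain $W(\cdot,\nu_\infty)=V^{b,\tilde P}=V^{b,P^\infty}$, and this vector equals $V^{b,P}$ for $\nu_\infty$-almost every $P$. Playing any action $a$ once and then following $b$ shows that
$$V^{b,P^\infty}(s)=W(s,\nu_\infty)\ge(P^\infty_{sa})^\top(r_{sa}+\gamma V^{b,P^\infty}).$$
So $b$ is optimal in the MDP $P^\infty$, and
$$R(b,\tilde P)=R(b,P^\infty)\ge\overline R\qquad\text{almost surely on }E_b.\tag{5}$$

**Step 3: one selection for all kernels.** We show that some $b$ gives $E_b$ positive probability under every $P\in\mathcal P$.

If $\sigma$ has finite memory, the transition graph on $\mathcal S\times\mathcal Q$ does not depend on $P$. Fix a reachable closed communicating class. By positivity, it contains some $(s,q)$ for each $s$. Let $b(s)$ be an action played with positive probability at $(s,q)$.

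If $\sigma$ is Markovian, choose $b(s)$ with $\sum_t\sigma_t(s,b(s))=\infty$. Transition probabilities are bounded below, so the conditional Borel–Cantelli lemma gives $E_b$ probability one.

It now follows from (5) that $\{P:R(b,P)<\overline R\}$ is $\nu$-null. Then (3) gives $\underline R\ge\overline R$. Finally, under strong duality, any optimal policy forms a saddle point with any kernel attaining $\overline R$. □

*Proof of Theorem 4.2.* By Theorem 3.3, (i) implies (ii) and (iii). Lottery extensions preserve positivity, so Theorem 4.1 shows that (iii) implies (ii) for positive sets. It remains to construct a duality gap when a flow mixture $\bar P$ of $P^1,P^2\in\mathcal P$ under $\pi$ lies outside $\mathcal P$.

**Step 1: choice of the bets.** Put $h=P^2-P^1$. By Condition 1, after a small generic perturbation of $(P^1,P^2,\pi)$, each state satisfies one of the following:

- (a) $h_s$ has rank at least two and $h_{s\pi}\ne0$;
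- (b) the map $P_s\mapsto P_{s\pi}$ is injective on $\mathcal P_s$.

At states of type (a), consider the functions $v^\top(P-P^1)_{s\ell}$ with $\ell\in\Delta(\mathcal A)$ and $v\perp h_{s\ell}$. They vanish at $P^1$ and $P^2$. Let $(\psi_j)$ be a finite subfamily with the same span.

Suppose that $P\in\mathcal P$ has $\psi_j(P)=0$ for all $j$ and $P_\pi=\bar P_\pi$. At a state of type (a), $(P-P^1)_{s\ell}$ is then a multiple of $h_{s\ell}$ for every $\ell$, and the multiple is $\lambda_s$ for $\ell=\pi(s)$. If $h_{s\ell}$ and $h_{s\pi}$ are linearly independent, considering the midpoint of the two lotteries shows that their multiples agree. Such $\ell$ are dense, so $P_s=P^1_s+\lambda_sh_s=\bar P_s$. At a state of type (b), $P_s=\bar P_s$ because $\bar P_s\in\mathcal P_s$. Hence $P=\bar P$, which is impossible.

Use the betting instance of Appendix A with the large bets $\pm\psi_j-\varepsilon$. By compactness, we can choose $\varepsilon>0$ so that
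$$\|P_\pi-\bar P_\pi\|_\infty>\varepsilon\qquad\text{for all }P\in\mathcal C.\tag{6}$$
All large bets are strictly negative at $P^1$ and $P^2$, so these two kernels lie in $\mathcal C$.

**Step 2: creating a tie.** Define
$$x(P)=(d^{\pi,P}(s)P_{s\pi})_s,\qquad H(P)=\sum_sd^{\pi,P}(s)\max_{f\in\mathcal F_s}f(P).$$
The set $K=\operatorname{conv}x(\mathcal C)$ contains $x(\bar P)$. For $x\in K$, let $\hat H(x)$ be the minimum of $\sum_i\alpha_iH(Q^i)$ over convex combinations $\sum_i\alpha_ix(Q^i)=x$ with $Q^i\in\mathcal C$. This function is convex, and the minimum is attained by Carathéodory's theorem.

Choose $x^*$ in the relative interior of $K$, so close to $x(\bar P)$ that the matrix $T$ obtained by normalizing its rows satisfies $\|T-\bar P_\pi\|_\infty<\varepsilon$. Let $-g$ be a subgradient of $\hat H$ at $x^*$. Let $Q^1,\dots,Q^n$, with positive weights, attain $\hat H(x^*)$. By the subgradient inequality, every $Q^i$ minimizes
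$$F(P)=H(P)+\langle g,x(P)\rangle$$
over $\mathcal C$. Call the minimum $F^*$.

At some state $s_0$, no small bet is best for all the $Q^i$. Indeed, $T_s$ is a convex combination of the rows $Q^i_{s\pi}$, so a common best bet at $s$ would also be best at $T_s$. The only best bet at $T_s$ is idle. If idle were best under $Q^1$ at every state, (6) would fail. Thus there is a $\beta>0$ with
$$\frac1n\sum_i\Big(\max_{f'\in\mathcal F_{s_0}}f'(Q^i)-f(Q^i)\Big)\ge\beta\qquad\text{for all }f\in\mathcal F_{s_0}.\tag{7}$$
Add $g(s,s')$ to the reward of every action. All small bets at a state have the same transitions, so $F(P)$ is now the best return under $P$ that uses only small bets.

**Step 3: the upper value.** Let $P^{(M)}$ attain $\overline R$ at stake $M$. Evaluating at $P^1$ shows that $\overline R$ is bounded above, uniformly in $M$. If $u(P^{(M)})>0$ for a large bet $u$, playing it at time zero and then idling earns at least $mMu(P^{(M)})-O(1)$. Hence all limit points of $P^{(M)}$ lie in $\mathcal C$. Since $\overline R\ge F(P^{(M)})$, we get
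$$\liminf_{M\to\infty}\overline R\ge F^*.$$

**Step 4: the lower value.** Fix $\zeta\in(0,1)$ and put $Q^{i,\zeta}=(1-\zeta)Q^i+\zeta P^1$. All large bets are strictly negative at these kernels. For large $M$, the optimal return under $Q^{i,\zeta}$ is therefore $F(Q^{i,\zeta})$, and each large bet has Bellman gap at least $\beta$. The gap of a small bet $f$ is $\max_{f'}f'(Q^{i,\zeta})-f(Q^{i,\zeta})$.

Any policy loses at least its expected gap at time zero, and its first decision at $s_0$ cannot depend on $i$. Average over $i$, let $M\to\infty$ and then $\zeta\downarrow0$, and use (7). This gives
$$\limsup_{M\to\infty}\underline R\le F^*-m\beta.$$
Thus $\underline R<\overline R$ for all large $M$, and (ii) fails. □
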